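# The Limits of Oblivious Dimension Reduction for Individually Fair K-means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection to $O(\log k)$ dimensions preserves the $k$-means cost, and Bateni, Cohen-Addad, Epasto and Lattanzi (2024) use such a projection to speed up individually fair $k$-means. We ask how much fairness survives it. Our lower bounds are unconditional. They hold for every data-oblivious linear map, followed by any algorithm that outputs centers as convex combinations of input points.

Suppose that the radius of each point is the distance to its $(n/k)$-th nearest point, and that the radii are supplied to finite precision. Then there is a sharp threshold at fairness factor 3. For fixed $\varepsilon$, dimension $O(\log k)$ suffices for cost factor $1+\varepsilon$ with fairness factor $3+\varepsilon$, whereas fairness factor $3-\varepsilon$ with any finite cost factor needs dimension $\Omega(\log n)$.

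For arbitrary radii, fairness factor $\beta\ge2$ with constant cost factor needs dimension $\Omega(\log n/\beta^2)$. For $(n/k)$-th neighbor radii that are not supplied, it needs dimension $\Omega(\log n/\log\beta)$. With unrestricted running time, both bounds are tight up to a constant factor and an additive $O(\log k)$. All the lower bounds extend to nonlinear oblivious sketches, with bits per point in place of dimensions.

## 1 Introduction

In individually fair clustering (Jung et al., 2020; Mahabadi and Vakilian, 2020), each of $n$ points $x$ asks for a center within a radius $\delta(x)$. The standard choice is the *neighborhood radius*, the radius of the smallest ball around $x$ that holds $n/k$ points. An $(\alpha,\beta)$-approximation exceeds each radius by a factor of at most $\beta$, and costs at most $\alpha$ times as much as the best fair solution.

Bateni et al. (2024) give a local search for the $k$-means objective, with a stated guarantee of $(O(1),6)$ in time $\tilde O(nd+nk^2)$ for any vector of radii. The proof of their Theorem 1.1 obtains this running time by projecting the data to $O(\log k)$ dimensions and running the search there. The justification is that the projection preserves the cost of every partition (Becchetti et al., 2019; Makarychev et al., 2019).

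Fairness, however, can be broken by a single distorted distance. Take $n/2$ copies of the origin and $n/2$ orthonormal vectors. One center at the origin is fair. Now apply a Gaussian projection, with $k\ge2$ and the target dimension fixed. As $n$ grows, the images of the unit vectors include, with high probability, $k+1$ points that are pairwise more than 12 apart. No $k$ centers in the projected space then meet the radii within factor 6.

This example only defeats one map and one way of using it. We study what the best map and the best algorithm can do.

**Our contributions.** A *$t$-dimensional algorithm* chooses a linear map to $\mathbb R^t$ without seeing the data, and receives the images of the points. It names each center as a convex combination of input points. It is *discrete* if its centers are input points. Its running time is unrestricted. Radii are *supplied* if the algorithm is also told them, to any finite precision it asks for.

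The lower bounds below hold for all $k\ge 11$, all multiples $n\ge k^3$ of $2k$, and all sufficiently large input dimensions $d$. The cost factor $\alpha$ may be any function of $n$ and $k$.

**Theorem 1.1 (neighborhood radii, supplied).** *Let $0<\varepsilon\le 1/2$.*

*(a) An $(\alpha,3-\varepsilon)$-approximation needs $t=\Omega(\log n/\log(1/\varepsilon))$. A discrete $(\alpha,4.4)$-approximation needs $t=\Omega(\log n)$.*

*(b) Dimension $t=O(\varepsilon^{-2}\log(k/\varepsilon))$ suffices for a $(1+\varepsilon,3+\varepsilon)$-approximation, and for a discrete $(4+\varepsilon,5+\varepsilon)$-approximation.*

**Theorem 1.2 (arbitrary radii, supplied).** *Let $\beta\ge2$. Fairness factor $\beta$ needs $t=\Omega(\log n/\beta^2)$, even if all radii are equal and cost is ignored. Dimension $O(\log n/\beta^2+\log k)$ suffices for a discrete $(O(1),\beta)$-approximation.*

**Theorem 1.3 (neighborhood radii, not supplied).** *Let $\beta\ge2$. An $(\alpha,\beta)$-approximation needs $t=\Omega(\log n/\log\beta)$. Dimension $O(\log n/\log\beta+\log k)$ suffices for a discrete $(O(1),\beta)$-approximation.*

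The lower bounds remain true if the linear map is replaced by any oblivious encoding of each point in $t$ bits. In that case the denominators $\log(1/\varepsilon)$ and $\log\beta$ disappear.

It follows that the projection step of Bateni et al. cannot work in the generality claimed. For arbitrary radii, every algorithm in $O(\log k)$ dimensions has fairness factor $\Omega(\sqrt{\log n/\log k})$. The step can be replaced by a projection to $O(\varepsilon^{-2}\log n)$ dimensions, which distorts distances by $1+\varepsilon$ and has only logarithmic overhead. Our results show that this logarithm is necessary.

For supplied neighborhood radii, the theorems say how far the factor 6 can be improved in $O(\log k)$ dimensions. With input points as centers it can reach $5+\varepsilon$ but not $4.4$. With convex combinations, such as cluster means or the centers produced by their F-Lloyd procedure, the limit is exactly 3.

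**Additional related work.** The closest result is due to Jiang, Krauthgamer and Sapir (2024). They show that $O(\log n/\beta^2+\log k)$ dimensions preserve $k$-center within $O(\beta)$. Their $\Omega(\log n/\beta^2)$ lower bound is for Gaussian matrices and concerns the objective value of the projected instance. Our proof of Theorem 1.2 extends that bound to all oblivious linear maps, to bit sketches, and to arbitrary post-processing. Our upper bound adds unequal radii and the cost guarantee. The $\log n/\log\beta$ term in our upper bound for Theorem 1.3 comes from the bound for preserving all distances, which they also record. We know of no earlier analogue of Theorem 1.1.

Lower bounds for random projections are also known for facility location (Narayanan et al., 2021), discrete centers (Charikar and Waingarten, 2025; Jiang et al., 2025) and min-sum clustering (Dallal and Krauthgamer, 2026).

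With full access to the data, Vakilian and Yalçıner (2022) obtain an $(O(1),3)$-approximation in polynomial time, and Ebbens et al. (2024) and Cui et al. (2026) give fast algorithms. Dabas et al. (2026) prove NP-hardness below radius factor 3 for individually fair facility location. Our threshold has a different cause: it appears at $k=11$, where exhaustive search takes polynomial time.

## 2 Preliminaries

The input is a list $X=(x_1,\dots,x_n)$ of points in $\mathbb R^d$, with repetitions allowed. We write $\operatorname{dist}(x,S)=\min_{c\in S}\|x-c\|$ and $\operatorname{cost}(X,S)=\sum_{x\in X}\operatorname{dist}(x,S)^2$. Balls are closed, and a point counts toward its own neighborhood. Neighborhood radii satisfy
$$\delta(y)\le\delta(x)+\|x-y\|.\tag{1}$$

**Problem definition.** A set $S$ of at most $k$ centers is *$\beta$-fair* if $\operatorname{dist}(x,S)\le\beta\delta(x)$ for all $x\in X$, and *fair* if it is 1-fair. An instance is *feasible* if some $S\subseteq X$ is fair. We let $S^*$ be the cheapest such set and $\mathrm{Opt}$ its cost.

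**The model.** An algorithm knows $n,k,d$. It draws a map $f$ independently of the input. The map is either linear into $\mathbb R^t$ or measurable into $\{0,1\}^t$, with $t\ge1$. The algorithm receives $f(x_1),\dots,f(x_n)$.

If radii are supplied, it also receives numbers $\tilde\delta(x_i)\in[\delta(x_i),(1+\eta)\delta(x_i)]$. It may choose any $\eta>0$ that does not depend on $d$.

It outputs at most $k$ probability vectors $\lambda$ on $[n]$, each defining the center $\sum_i\lambda_ix_i$. It is an *$(\alpha,\beta)$-approximation* if, for every feasible instance and every valid $\tilde\delta$, with probability at least $2/3$ these centers are $\beta$-fair and cost at most $\alpha\,\mathrm{Opt}$.

**Known results.** A *Gaussian map* $G$ is a $t\times d$ matrix with independent $N(0,1/t)$ entries.

**Fact 2.1** (Dasgupta and Gupta, 2003). *For a unit vector $z$, the quantity $(ae^{1-a})^{t/2}$ bounds $\Pr[\|Gz\|^2\le a]$ when $a<1$, and $\Pr[\|Gz\|^2\ge a]$ when $a>1$.*

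**Fact 2.2** (reverse hypercontractivity; Borell, 1982; see Mossel et al., 2006). *If $g,g'$ are $\rho$-correlated standard Gaussian vectors with $0\le\rho<1$, then for all measurable $A,B$,*
$$\Pr[g\in A,\ g'\in B]\ge\big(\Pr[g\in A]\Pr[g'\in B]\big)^{1/(1-\rho)}.$$

**Fact 2.3** (Makarychev et al., 2019). *If $t\ge C\log(2k)$, then with probability $0.99$ a Gaussian map preserves the $k$-means cost of every partition of $X$ into $k$ parts within factor 2.*

The *sensitivity* of a point $z$ in a list $Z\subset\mathbb R^{s}$ is $\sup_S \operatorname{dist}(z,S)^2/\operatorname{cost}(Z,S)$, over sets $S\subset\mathbb R^s$ of at most $k$ centers.

**Fact 2.4** (Langberg and Schulman, 2010; Feldman and Langberg, 2011). *Draw $\mathrm{poly}(k,s,1/\varepsilon)$ points of $Z$ independently, with probability proportional to sensitivity. With probability $0.99$, the sample can be given nonnegative weights so that its cost is $(1\pm\varepsilon)\operatorname{cost}(Z,S)$ for all $S\subset\mathbb R^s$ with $|S|\le k$.*

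## 3 Lower bounds

The idea is to hide one point that matters for fairness, a *phantom*, among many harmless *decoys*. The decoys lie far from the phantom, but many of their sketches look like its sketch. If the phantom is absent, the cost guarantee forces the algorithm to spend its spare centers on distant outliers. Since it cannot detect the phantom, it does the same when the phantom is present.

We state the hiding lemma first and prove it in Section 3.2. Fix $0<\sigma\le r<\sqrt v$, and take independent
$$u\sim N(0,(v-\sigma^2)I_d),\qquad h\sim N(0,(v-r^2)I_d),\qquad g_1,\dots,g_N\sim N(0,I_d),$$
together with an independent uniform index $J\in[N]$. An *inactive block* is the list $(h+rg_i)_{i\le N}$. An *active block* is the same list with entry $J$ replaced by $u+\sigma g_J$. Put
$$\Lambda=\begin{cases}(r/\sigma)^t\,e^{100tv/r^2}&\text{if $f$ is linear,}\\ e^{100tv/r^2}&\text{if $f$ has $t$ bits.}\end{cases}\tag{2}$$

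**Lemma 3.1.** *Fix $f$. An observer sees the image under $f$ of each entry of a block. It also sees side information, which may include $u$ and $h$, and which jointly with them is independent of $g_1,\dots,g_N,J$.*

*(a) Its views of an active and an inactive block are within total variation distance $0.01+\sqrt{\Lambda/N}$.*

*(b) If it lists $k$ indices of an active block, the list contains $J$ with probability at most $0.01+k\Lambda/N$.*

### 3.1 Analysis (Proof of the lower bounds)

We describe each instance in a model space $\mathbb R^D$, where $D$ does not depend on $d$. The actual input is its image under a $d\times D$ matrix $\Gamma$ with independent $N(0,1/d)$ entries. This has two consequences.

First, orthogonal model vectors become independent Gaussian vectors. So Lemma 3.1 applies, after absorbing the scale $1/\sqrt d$ into $f$.

Second, for any fixed $\omega>0$, with probability $1-o(1)$ as $d\to\infty$, the map $\Gamma$ preserves all lengths in $\mathbb R^D$ within $1\pm\omega$. We choose $\omega$ last, so that the strict inequalities below survive.

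**Arbitrary radii (Theorem 1.2).** Let $r=\sigma=1$, $v=25\beta^2$ and $N=n-1$. Take orthonormal vectors $a,a',e_1,\dots,e_N$ and put $h=\sqrt{v-1}\,a$. The instance consists of $h$ and the points $h+e_i$, except that a random entry $J$ is replaced by $x=\sqrt{v-1}\,a'+e_J$. All radii equal 2, so $\{h,x\}$ is fair.

Every other input point is orthogonal to $x$. Hence a center with weight $\lambda$ on $x$ is at distance at least $5\beta(1-\lambda)$ from $x$. A $\beta$-fair solution must therefore have a center with $\lambda>1/2$.

At most $k$ indices have weight above $1/2$ in some center, so Lemma 3.1(b) gives $2/3\le0.01+k\Lambda/N+o(1)$. Since $\ln\Lambda=2500\,t\beta^2$ and $n\ge k^3$, we get $t=\Omega(\log n/\beta^2)$. ∎

The replacement also raises the diameter from $\sqrt2$ to $5\sqrt2\beta$. By Lemma 3.1(a), the same lower bound holds for computing a number between the diameter and $\beta$ times the diameter.

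**A common construction.** Let $W=n/k$ and $N=W/2$. The model space is the orthogonal sum of a plane and the span of orthonormal vectors $e_0,e_1,\dots,e_n,a_1,\dots,a_5$. Planar coordinates refer to the translate of the plane by $1000e_0$.

A *pattern* consists of the following data.

- A multiset $V$ of at most $3W$ planar points, and $\ell\le5$ planar *sites* $u_1,\dots,u_\ell$, all within distance 100 of $(0,0)$.
- Numbers $\sigma\in(0,1]$ and $r_1,\dots,r_\ell\in[1,100]$.
- A number $q\le2$ of *free centers*.

Put $v_j=\|u_j\|^2+\sigma^2$, and define the *hub* $h_j=\sqrt{v_j-r_j^2}\,a_j$. Each input index $i$ has its own direction $e_i$. The instance consists of:

1. The points of $V$.
2. For each $j$, a block of $N$ decoys $h_j+r_je_i$. If the block is active, a uniformly random entry $J$ is replaced by the phantom $u_j+\sigma e_J$.
3. Exactly $k-\ell-q$ *outliers* $h_1+Me_i$, where $M=10^4\beta\sqrt{\alpha n}$ and we assume $\alpha\ge1$.
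4. Copies of the hubs in all remaining positions, at least $W$ of each.

These fit, because $3W+5N+k+5W\le 11W\le n$.

Each hub has radius 0. The unique nearest other location to a decoy or outlier is its hub. So these points have radii $r_j$ and $M$ respectively, and the hubs serve them fairly. Hubs, decoys and outliers are at distance at least 1000 from $V$ and from the phantoms. All non-outliers lie within 2100 of each other.

In *world 1* all blocks are active. In *world 0* only a specified subset is. We use the following conditions.

- **(C1)** In world 0, the hubs, the outliers and $q$ more input points form a fair solution. World 1 is feasible. Both statements persist under $\Gamma$ for small $\omega$.
- **(C2)** If radii are supplied, the model radius of each index is the same in both worlds and does not depend on the phantom indices.
- **(C3)** In world 1, the hubs together with any $q$ more centers fail to be $\beta'$-fair for some point of $V$ or some phantom, for a fixed $\beta'>\beta$. For discrete algorithms, this is required only for centers that are non-phantom input points.

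**Lemma 3.2.** *Under (C1)–(C3), an $(\alpha,\beta)$-approximation needs $t=\Omega(\log n/\log(2/\sigma))$ dimensions, or $t=\Omega(\log n)$ bits.*

*Proof.* We have $v_j/r_j^2=O(1)$, $r_j=O(1)$ and $N/k\ge n^{1/3}/2$. So if the bound fails, (2) gives $\Lambda\le10^{-4}N/k$ for every block. Both errors in Lemma 3.1 are then at most $0.02$.

If radii are supplied, we supply $1+\omega$ times the model radii. These values are valid with probability $1-o(1)$, and by (C2) they form one fixed vector.

Let $\mathcal P$ be the event that each outlier has weight above $1/2$ in some center. It depends only on the output weights.

In world 0, (C1) gives $\mathrm{Opt}\le10^7n$. If $\mathcal P$ fails, some outlier is at model distance at least $M/2$ from all centers, and it alone costs more than $\alpha\,\mathrm{Opt}$. So $\mathcal P$ has probability at least $2/3-o(1)$ in world 0.

Now activate the remaining blocks one at a time, treating the rest of the input as side information. By Lemma 3.1(a), $\mathcal P$ has probability at least $2/3-0.1-o(1)$ in world 1. By Lemma 3.1(b), a discrete algorithm picks a phantom as a center with probability at most $0.1$.

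On $\mathcal P$, there are $k-\ell-q$ distinct centers at distance at least $M/2>2100\beta$ from every non-outlier. They serve none of those points. In a $\beta$-fair solution, another $\ell$ centers must sit on the hubs, which leaves $q$. By (C3), the algorithm fails in world 1 with probability at least $2/3-0.2-o(1)>1/3$, a contradiction. ∎

It remains to give three patterns.

**The factor 3 (Theorem 1.1(a)).** Let $V$ have $W$ copies of each of $(\pm3,0)$ and $W/2$ copies of each of $(\pm1,0)$. There is one site, at $(0,0)$, inactive in world 0. Take $q=2$, $\sigma^2=\varepsilon/2$ and $r_1=\sqrt{1+\sigma^2}$.

In both worlds, $(\pm3,0)$ have radius 0 and $(\pm1,0)$ have radius 2. The phantom has radius $r_1$, like the decoy it replaces. This gives (C2).

Centers at $(\pm3,0)$ serve $V$ fairly. They still do under $\Gamma$, which keeps the four locations equally spaced on a line. In world 1, these two centers, the hub and the phantom form a fair solution. This gives (C1).

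The two free centers must sit at $(\pm3,0)$, since these points have radius 0. The phantom then has ratio at least $3/\sqrt{1+\sigma^2}\ge 3-3\varepsilon/4$. So (C3) holds for $\beta=3-\varepsilon$. ∎

**The factor 4.4 (Theorem 1.1(a)).** Let $V$ have $W/2$ copies of each location in the three pairs
$$\{(-78,\pm14)\},\qquad\{(\pm18,0)\},\qquad\{(78,\pm14)\}.$$
The two sites $(\pm53.9,0)$ are active in both worlds. The three sites $(-81,0)$, $(0,0)$ and $(81,0)$ are active only in world 1. Take $q=2$ and $\sigma=0.01$.

Each phantom is equidistant from the two locations of its nearest pair. That distance is its radius, and we take it as $r_j$. In both worlds, the radius of a point of $V$ is the distance to its partner location, which is 36 or 28. This gives (C2).

The phantoms at $(\pm53.9,0)$ serve all of $V$ with slack, because $35.9^2+\sigma^2<36^2$ and $24.1^2+14^2+\sigma^2<28^2$. In world 1, the five hubs and five phantoms form a fair solution. This gives (C1).

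Two centers at non-phantom input points leave one of the three pairs without a center. If it is the middle pair, the phantom at $(0,0)$ has squared ratio at least $6280/(324+\sigma^2)$. If it is an outer pair, the phantom at the corresponding site $(\pm81,0)$ has squared ratio at least $63^2/(205+\sigma^2)$. Both exceed $4.4^2$, which gives (C3). ∎

**Radii not supplied (Theorem 1.3).** Let $V$ consist of $W-1$ copies of $(0,0)$. There is one site, also at $(0,0)$, inactive in world 0. Take $q=0$, $r_1=1$ and $\sigma=1/\beta$.

In world 0, the unique nearest other location to $V$ is the hub, so the hub serves $V$ fairly. In world 1, the hub and $(0,0)$ form a fair solution. This gives (C1), and (C2) is vacuous.

In world 1, the phantom brings the radius of $V$ down to $1/\beta$, while the hub is at distance at least 1000. This gives (C3). ∎

### 3.2 Proof of Lemma 3.1

We bound a likelihood ratio and then truncate it. The truncation is standard in sparse signal detection (Ingster, 1997). Hiding one message among many is also the idea behind the privacy blanket of Balle et al. (2019).

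Let $g$ be a fresh standard Gaussian vector, and put $z=h+rg$ and $x=u+\sigma g$. Both have law $N(0,vI_d)$, and $x$ is independent of $h$. Given $u$ and $h$, let $Q$ and $R$ be the laws of $f(z)$ and $f(x)$. Let $L=dR/dQ$ and $\tau=R(L>\Lambda)$. We claim that
$$\mathbb E_{u,h}\,\tau\le0.01.\tag{3}$$

*Linear maps.* We may replace $f$ by the orthogonal projection onto its row space, which carries the same information. Comparing the Gaussian densities gives
$$L(f(x))\le(r/\sigma)^t\exp\big(\|f(x)-f(h)\|^2/2r^2\big).$$
Since $\mathbb E\|f(x)-f(h)\|^2\le2vt$, Markov's inequality gives (3).

*Bit sketches.* The map splits $\mathbb R^d$ into at most $2^t$ cells. Call a cell $A$ *small* if $\Pr[x\in A]<2^{-t}/200$. The point $x$ lands in a small cell with probability at most $1/200$.

For any other cell, let $B_A=\{h:\Pr[z\in A\mid h]<1/\Lambda\}$. After normalization, $h$ and $z$ have correlation $\rho=\sqrt{1-r^2/v}$, so $1/(1-\rho)\le2v/r^2$. If $\Pr[h\in B_A]>1/200$, then Fact 2.2 gives the contradiction
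$$1/\Lambda\ge\Pr[z\in A,\ h\in B_A]\ge\big(2^{-t}/40000\big)^{2v/r^2}>1/\Lambda.$$
So $\Pr[h\in B_A]\le1/200$. If $x\in A$ and $h\notin B_A$, then $L(f(x))\le\Lambda$. Since $x$ and $h$ are independent, (3) follows.

Now condition on $u$, $h$ and the side information. Put $\bar L=L\cdot\mathbf 1[L\le\Lambda]$. Under $Q$ it has mean $1-\tau$ and variance at most $\Lambda$.

The sketches $w_1,\dots,w_N$ of an inactive block have law $Q^N$. Those of an active block have density $\frac1N\sum_iL(w_i)$ with respect to $Q^N$. Their total variation distance is therefore
$$\mathbb E_{Q^N}\Big(1-\tfrac1N\textstyle\sum_i L(w_i)\Big)_+\le\mathbb E_{Q^N}\Big(1-\tfrac1N\sum_i\bar L(w_i)\Big)_+\le\tau+\sqrt{\Lambda/N}.$$
Likewise, a list $T$ of $k$ indices contains $J$ with probability at most
$$\tau+\mathbb E_{Q^N}\tfrac1N\textstyle\sum_{i\in T}\bar L(w_i)\le\tau+k\Lambda/N.$$
Averaging and applying (3) proves both parts. ∎

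## 4 Matching algorithms

Let $G$ be a Gaussian map with $t\ge C\varepsilon^{-2}\log(k/\varepsilon)$. Call a pair of points *preserved* if $G$ changes its squared distance by a factor in $[(1+\varepsilon)^{-1},1+\varepsilon]$. We view $\mathbb R^t$ as the hyperplane of $\mathbb R^{t+1}$ with last coordinate zero. We assume that $X$ has more than $k$ distinct points. Otherwise this is almost surely visible from $GX$, and we output them all.

Section 3 shows that an individual projected point cannot be trusted. We therefore work with a random sample of *landmarks*, whose distances are preserved with high probability.

> **Algorithm 1.** Input: $GX$, $k$, $\varepsilon$, and upper bounds $\tilde\delta\ge\delta$.
>
> 1. Let $Y$ consist of $\lceil(Ck/\varepsilon)^3\rceil$ uniform samples from $X$, together with the points sampled by Fact 2.4 applied to $GX\subset\mathbb R^{t+1}$.
> 2. Find $S'\subset\mathbb R^t$ with $|S'|\le k$ that minimizes $\operatorname{cost}(GX,S')$ subject to $\operatorname{dist}(Gy,S')\le(1+\varepsilon)\tilde\delta(y)$ for all $y\in Y$.
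> 3. For each $c'\in S'$, output a probability vector $\lambda$ on $Y$ that minimizes
> $$\Big\|\sum_y\lambda_yGy-c'\Big\|^2+2\varepsilon\sum_y\lambda_y\|Gy-c'\|^2.$$

The discrete version changes only step 3. It outputs the landmark whose image is nearest to $c'$.

### 4.1 Analysis (Proof of the upper bounds)

Let $U$ be the set of points of $X$ that form a non-preserved pair with some landmark. The next lemma is proved in Appendix A.

**Lemma 4.1.** *With probability at least $0.9$, all of the following hold.*

- **(L1)** *Every pair in $Y\cup S^*$ is preserved.*
- **(L2)** *$\operatorname{cost}(U,S)\le\varepsilon\operatorname{cost}(X,S)$ for all $S\subset\mathbb R^d$ with $|S|\le k$.*
- **(L3)** *For some nonnegative weights, the weighted cost of $GY$ is $(1\pm\varepsilon)\operatorname{cost}(GX,S)$ for all $S\subset\mathbb R^{t+1}$ with $|S|\le k$.*
- **(L4)** *$\operatorname{cost}(GX,GS^*)\le(1+\varepsilon)\mathrm{Opt}$.*
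- **(L5)** *Every $x\in X$ has a landmark within $1+\varepsilon$ times its neighborhood radius.*

We assume these events from now on. Call $c\in\mathbb R^d$ an *$(a,b)$-lift* of $c'\in\mathbb R^t$ if there is a point $\hat c\in\mathbb R^{t+1}$ with
$$\|Gy-\hat c\|^2\le a\|Gy-c'\|^2\quad(y\in Y),\qquad\|x-c\|^2\le b\|Gx-\hat c\|^2\quad(x\in X\setminus U).\tag{4}$$

**Lemma 4.2.** *Let $S$ consist of an $(a,b)$-lift of each point of $S'$. Then $\operatorname{cost}(X,S)\le(1+O(\varepsilon))\,ab\operatorname{cost}(GX,S')$, and $\operatorname{dist}(y,S)\le\sqrt{ab}\operatorname{dist}(Gy,S')$ for all $y\in Y$.*

*Proof.* Let $\hat S$ be the set of points $\hat c$. By (L2) and the second inequality in (4), $(1-\varepsilon)\operatorname{cost}(X,S)\le b\operatorname{cost}(GX,\hat S)$. By (L3) and the first inequality, $(1-\varepsilon)\operatorname{cost}(GX,\hat S)\le(1+\varepsilon)\,a\operatorname{cost}(GX,S')$. The last claim follows from (4), because $Y$ is disjoint from $U$ by (L1). ∎

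Makarychev et al. (2019) lift centers with Kirszbraun's theorem, which uses the original coordinates. The next lemma is a variant whose weights are computed from the projected points alone.

**Lemma 4.3.** *Step 3 produces a $(1+2\varepsilon,1+\varepsilon)$-lift. Its discrete version produces a $(4,1+\varepsilon)$-lift.*

*Proof.* Let $c=\sum_y\lambda_yy$, $\nu=\sum_y\lambda_y\|Gy-Gc\|^2$ and $\hat c=(Gc,\sqrt{2\varepsilon\nu})$. Put $p_y=Gy-c'$ and $p=Gc-c'$.

Moving $\lambda$ toward a landmark $y$ cannot decrease the objective of step 3. Since $\sum_{y'}\lambda_{y'}\|p_{y'}\|^2\ge\nu$, this gives
$$2\langle p,p_y-p\rangle+2\varepsilon(\|p_y\|^2-\nu)\ge0.$$
Therefore
$$\|Gy-\hat c\|^2=\|p_y\|^2-\|p\|^2-2\langle p,p_y-p\rangle+2\varepsilon\nu\le(1+2\varepsilon)\|p_y\|^2.$$

For $x\notin U$, every pair in the following identity is preserved, so
$$\begin{aligned}\|x-c\|^2&=\sum_y\lambda_y\|x-y\|^2-\tfrac12\sum_{y,y'}\lambda_y\lambda_{y'}\|y-y'\|^2\\&\le(1+\varepsilon)\big(\|Gx-Gc\|^2+\nu\big)-(1-\varepsilon)\nu\ \le\ (1+\varepsilon)\|Gx-\hat c\|^2.\end{aligned}$$

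In the discrete version, $c$ is the nearest landmark and we take $\hat c=Gc$. Then $\|Gy-Gc\|\le2\|Gy-c'\|$ for $y\in Y$, and the pair $\{x,c\}$ is preserved for $x\notin U$. ∎

**Proof of Theorem 1.1(b).** Take $\eta=\varepsilon$. By (L1), $GS^*$ satisfies the constraints of step 2, so (L4) gives $\operatorname{cost}(GX,S')\le(1+\varepsilon)\mathrm{Opt}$. By Lemmas 4.2 and 4.3, the output costs at most $(1+O(\varepsilon))\mathrm{Opt}$, and every landmark $y$ has a center within $(1+O(\varepsilon))\tilde\delta(y)$.

Let $x\in X$, and take the landmark $y$ given by (L5). By (1), $\delta(y)\le(2+\varepsilon)\delta(x)$. Hence
$$\operatorname{dist}(x,S)\le\|x-y\|+\operatorname{dist}(y,S)\le(3+O(\varepsilon))\delta(x).$$
In the discrete version $ab=4+O(\varepsilon)$, and the two factors become $4+O(\varepsilon)$ and $5+O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

For the other two theorems, fix a small constant $\varepsilon$. We may assume that $\beta$ exceeds a large constant. Otherwise we may use $O(\log n)$ dimensions, where all pairs are preserved and exhaustive search works.

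**Proof of the upper bound in Theorem 1.3.** Let $K\ge3$. By Fact 2.1, a given distance changes by a factor larger than $K$ with probability at most $2K^{-t/2}$. So if $t\ge C\log n/\log K$, with probability $0.99$ no distance in $X$ does.

The neighborhood radii $\delta'$ of $GX$ then satisfy $\delta\le K\delta'\le K^2\delta$. Run the discrete algorithm with $\tilde\delta=K\delta'$. The preceding proof gives cost $O(\mathrm{Opt})$ and fairness factor $O(K^2)$. Take $K$ to be a small multiple of $\sqrt\beta$. ∎

**Proof of the upper bound in Theorem 1.2.** Take $\eta=1$ and $K=\beta/18\ge3$. Let $s(x)$ be the point of $S^*$ nearest to $x$. By Fact 2.1, a given distance grows by more than $K$ with probability at most $e^{-K^2t/4}$. So if $t\ge C\log n/K^2$, with probability $0.99$ we have $\|Gx-Gs(x)\|\le K\tilde\delta(x)$ for all $x$.

In step 2, impose instead the constraints $\operatorname{dist}(Gx,S')\le K\tilde\delta(x)$ for all $x\in X$. The set $GS^*$ satisfies them, so again $\operatorname{cost}(GX,S')\le(1+\varepsilon)\mathrm{Opt}$.

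Replace step 3 as follows. For $c'\in S'$, let $A=\{x:\|Gx-c'\|\le K\tilde\delta(x)\}$, and let $z\in A$ minimize $\tilde\delta$. Let $y$ be the landmark whose image is nearest to $c'$, and put $\Delta=\|Gy-c'\|$. Output $c=y$ if $A$ is empty or $\Delta\le K\tilde\delta(z)$. Otherwise output $c=z$.

*Fairness.* Every point lies in $A$ for some $c'$, and each $x\in A$ has $\|Gs(x)-c'\|\le2K\tilde\delta(x)$. By (L1), distances within $Y\cup S^*$ shrink by a factor of at most 2.

- If $c=y$, then $\|s(x)-y\|\le6K\tilde\delta(x)$.
- If $c=z$, then $\|s(x)-s(z)\|\le8K\tilde\delta(x)$.

In both cases $\|x-c\|\le(8K+2)\tilde\delta(x)\le\beta\delta(x)$.

*Cost.* If $c=z$, then $\|y-c\|\le2(\Delta+2K\tilde\delta(z))+\tilde\delta(z)\le7\Delta$. The bound $\|y-c\|\le7\Delta$ is trivial if $c=y$. Put $\hat c=(Gy,\Delta)$. Every landmark $y'$ has $\|Gy'-\hat c\|^2\le5\|Gy'-c'\|^2$. Every $x\notin U$ has
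$$\|x-c\|\le2\|Gx-Gy\|+7\Delta\le8\|Gx-\hat c\|.$$
So $c$ is a $(5,64)$-lift, and Lemma 4.2 gives cost $O(\mathrm{Opt})$. ∎

## 5 Conclusions and Future Works

Of the three settings studied, only supplied neighborhood radii allow a constant bicriteria approximation in a dimension independent of $n$. There the fairness threshold is exactly 3. For centers restricted to input points we have only placed the threshold between $4.4$ and $5$, and its exact value is open. Our upper bounds concern dimension alone, so it also remains to find which of them can be attained in near-linear time.

## A Proof of Lemma 4.1

Charikar and Waingarten (2025) use sensitivity sampling to analyze random projections. Here the sample is drawn after projecting, so we must check that it does not favor distorted points.

**(L1) and (L2).** Fix an optimal unconstrained $k$-means partition of $X$, of cost $\Phi>0$. Let $X_x$ be the part containing $x$, and $\mu_x$ its mean. Define
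$$\pi(x)=\frac{\|x-\mu_x\|^2}{\Phi}+\frac1{|X_x|},\qquad\text{so that }\sum_x\pi(x)\le k+1.$$
For any set $S$ of at most $k$ centers, apply the squared triangle inequality twice and average over $X_x$. This gives
$$\operatorname{dist}(x,S)^2\le2\|x-\mu_x\|^2+\frac4{|X_x|}\big(\Phi+\operatorname{cost}(X,S)\big)\le8\pi(x)\operatorname{cost}(X,S).\tag{5}$$

Let $\mathcal E$ be the event of Fact 2.3. On $\mathcal E$, the projected partition costs at most $2\Phi$, and any $k$ centers in $\mathbb R^{t+1}$ cost at least $\Phi/2$ on $GX$. The same calculation then bounds the sensitivity of $Gx$ by $20\xi_x\pi(x)$, where
$$\xi_x=\max\{1,\ \|Gx-G\mu_x\|^2/\|x-\mu_x\|^2\},$$
and $\xi_x=1$ if $x=\mu_x$. Note that $\mathbb E\,\xi_x^4=O(1)$.

Sensitivities sum to at least 1, and $1/n\le\pi(x)$. So given $G\in\mathcal E$, the landmarks are independent, and each equals $x$ with probability at most $20\xi_x\pi(x)$.

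By Fact 2.1, a fixed pair is not preserved with probability at most $\kappa=2e^{-\Omega(\varepsilon^2t)}$. By Cauchy–Schwarz, the probability that $\mathcal E$ holds and two given draws form a non-preserved pair is at most
$$400\sum_{x,y}\pi(x)\pi(y)\,\mathbb E\big[\xi_x\xi_y\mathbf 1[\{x,y\}\text{ not preserved}]\big]=O(k^2\sqrt\kappa).$$
For one draw and one fixed point, the same argument gives $O(k\sqrt\kappa)$.

Let $m=\mathrm{poly}(k,t,1/\varepsilon)$ be the number of draws. A union bound handles (L1), and Markov's inequality handles $\sum_{x\in U}\pi(x)$. The probability that $\mathcal E$ holds but either (L1) fails or $\sum_{x\in U}\pi(x)>\varepsilon/8$ is $O(m^2k^2\sqrt\kappa/\varepsilon)$. This is below $0.01$ whenever $t\ge C\varepsilon^{-2}\log(k/\varepsilon)$. By (5), the bound $\sum_{x\in U}\pi(x)\le\varepsilon/8$ implies (L2).

**(L3) and (L4).** Property (L3) is Fact 2.4. For (L4), let $s(x)$ be the point of $S^*$ nearest to $x$. The sum $\sum_x\|Gx-Gs(x)\|^2$ has mean $\mathrm{Opt}$. By Minkowski's inequality, its standard deviation is at most $\sqrt{2/t}\,\mathrm{Opt}$. Chebyshev's inequality gives (L4) with probability $0.99$.

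**(L5).** We use an auxiliary projection, as Arriaga and Vempala (2006) do for learning with a margin. Let $Y_0$ be the uniform sample, of size $m_0=\lceil(Ck/\varepsilon)^3\rceil$. Let $H$ be an independent Gaussian map to $t_0=O(\varepsilon^{-2}\log m_0)$ dimensions, under which each pair fails to be preserved with probability at most $1/(4m_0)$.

Suppose that $Y_0$ has no point within $(1+\varepsilon)\delta(x)$ of some $x\in X$, where $\delta$ is the neighborhood radius. With probability at least $1/2$ over $H$, all pairs $\{x,y\}$ with $y\in Y_0$ are preserved, and so are at least half of the pairs $\{x,x'\}$ with $x'\in X$ and $\|x-x'\|\le\delta(x)$. In that case the ball of radius $\sqrt{1+\varepsilon}\,\delta(x)$ around $Hx$ contains at least $n/(2k)$ points of $HX$ and no point of $HY_0$.

Balls in $\mathbb R^{t_0}$ have VC dimension $t_0+1$. By the ε-net theorem (Haussler and Welzl, 1987), for each fixed $H$, a uniform sample of size $O(kt_0\log 2k)$ meets every ball holding $n/(2k)$ points of $HX$ with probability at least $0.995$. Our $m_0$ exceeds this size. Hence (L5) fails with probability at most $2\cdot0.005=0.01$.

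The failure probabilities sum to less than $0.1$. ∎
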